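\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Reg}{Reg}
\begin{document}
\title{Bounded Optimal Exploration without Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for exploration in Markov decision processes (MDPs) are usually statements about a true transition law. The PAC-RMDP framework instead compares an agent with the models that $h$ further samples could produce. We show that a guarantee of this kind needs neither the Markov property nor probability, and we determine its cost. Call a value function $h$-reachable if $h$ added samples make it satisfy Bellman's inequality on every window of the recorded data. With effective horizon $H$, a simple deterministic algorithm has regret $O(h|S||A|H^2\ln T)$ against all such functions, on every sequence of rewards and states. This is optimal up to logarithmic factors when $2\log_2|S|\le H\le|S|$. Without discounting, for value functions of span $B$, we prove that the minimax regret is $\min\{T,\,B\sqrt{h|S||A|T},\,hB|S|^2|A|\}$ up to logarithmic factors. In both settings, the total cost of exploration over a long lifetime is linear in $h$ and polylogarithmic in $T$, whatever process generates the observations.
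\end{abstract}

\section{Introduction}

An agent that learns an MDP must try actions whose effects it does not yet know. The classical analyses of such exploration \citep{kearns2002,jaksch2010} rest on two premises: the agent lives long enough to estimate the transition law accurately, and there is a transition law to estimate. \citet{kawaguchi2016} addressed the first premise. His objective, PAC-RMDP($h$), asks the agent to do as well as a model that its learning rule could reach with $h$ more samples of each state-action pair. He also pointed out that these models are found by running the update rule forward, with no confidence interval. The second premise is equally doubtful in applications, where the ``state'' is a coarse summary of a much larger world. The observations may then be periodic, bursty, or influenced by other agents.

The set of reachable models is determined by the data and the update rule. It therefore makes sense when no transition law exists, and one can ask whether an agent can still earn what these models promise. In this paper, we answer this question. The answer is negative if the models are fitted only to the whole past. It is positive if they are fitted to all windows of the past, and the resulting guarantee holds for every individual sequence of observations. We give upper and lower bounds on its cost, with and without discounting.

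\section{Preliminaries}

Let $S$ be a finite set of states and $A=\{1,\ldots,|A|\}$ a set of actions, with $|S|,|A|\ge2$. At time $t$, the agent is in state $s_t$ and chooses $a_t$. The environment then chooses an \textit{outcome} $(r_t,s_{t+1})\in[0,1]\times S$ in any way, with knowledge of $a_t$ and of the entire history. In particular, $s_t$ may be any finite summary of a continuous or partially observed system. We write $T\ge2$ for the number of steps.

We treat two domains together. A \textit{candidate} is a pair $(\rho,V)$ of the following form.
\begin{itemize}
\item In the \textit{discounted domain}, $\gamma\in(0,1)$, $H=1/(1-\gamma)$, $\rho=0$, and $V\in[0,H]^S$.
\item In the \textit{undiscounted domain}, $\gamma=1$, $\rho\in[0,1]$, and $V\in[0,B]^S$ for a given integer $B\ge1$.
\end{itemize}
The Bellman residual of a candidate at time $t$, and the regret against it, are
\[
u_t=\rho+V(s_t)-r_t-\gamma V(s_{t+1}),\qquad
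\Reg(T;\rho,V)=\sum_{t=1}^T\big[\rho+(1-\gamma)V(s_t)-r_t\big].
\]
For the optimal candidate of an MDP, this is the regret of \citet{jaksch2010} when $\gamma=1$, and that of \citet{liusu2020} when $\gamma<1$.

Guarantees for arbitrary reward sequences are classical for bandits \citep{auer2002} and for MDPs with fixed transitions \citep{evendar2009}. With arbitrary transitions, competing with the best policy in hindsight has a cost exponential in the horizon \citep{tian2021}. Later work has therefore competed with a maximin value. Over $K$ episodes, \citet{tian2021} obtained regret $\tilde O(K^{2/3})$ against an unobserved opponent. \citet{appel2025} obtained $\tilde O(\sqrt{|S|^3|A|K})$, up to horizon factors, when the opponent sees the agent's action. \citet{liu2026a} strengthened the benchmark to an empirical Nash value, and \citet{liu2026b} obtained $\tilde O(\sqrt K)$ regret against it. On a single trajectory, \citet{dong2022} bounded the regret by $\tilde O(T^{4/5})$ plus $T$ times a measure of the distortion of the state representation. Corruption-robust algorithms \citep{lykouris2021,wei2022} pay for the total deviation from one fixed MDP.

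All of these results on non-Markov transitions are phrased in terms of the conditional law of the next outcome. They discount an unfavorable outcome when it is random, but not when it is predictable. If an action fails on exactly every tenth use, its worst conditional law is certain failure, and its total deviation from any fixed law is linear in the number of uses. The results below make no such distinction.

\section{Bounded Optimal Learning from Arbitrary Data}

We first restate reachability so that it refers only to the data, and then use it to define an objective.

\subsection{Reachability on Windows}

A \textit{window} of $(s,a)$ is a nonempty set $I\subseteq\{1,\ldots,T\}$ of consecutive visits to $(s,a)$. Visits to other pairs may occur in between. For an integer $h\ge0$, let $\mathcal M_h(I)$ be the set of empirical distributions of the $|I|$ outcomes observed in $I$ together with $h$ arbitrary further outcomes. These are the $h$-reachable models of \citet{kawaguchi2016} for the sample mean estimator trained on $I$, with no restriction on the support of the added samples.

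\begin{defn}
(Reachable candidate) A candidate $(\rho,V)$ is \textit{$h$-reachable} if there is a policy $\pi:S\to A$ such that, for every $s$ and every window $I$ of $(s,\pi(s))$,
\begin{equation}\label{eq:reach}
\rho+V(s)\le\max_{\widehat P\in\mathcal M_h(I)}E_{(r,s')\sim\widehat P}\,[r+\gamma V(s')].
\end{equation}
\end{defn}

The original definition selects the reachable model closest to the true law. Having no true law, we select the most favorable one, as Kawaguchi's algorithm does. Nothing is required of the actions that $\pi$ does not take.

The maximum in \eqref{eq:reach} is attained by $h$ copies of the best outcome. Hence \eqref{eq:reach} is equivalent to
\begin{equation}\label{eq:sum}
\sum_{t\in I}u_t\le h\Big(1+\gamma\max_{s'}V(s')-\rho-V(s)\Big).
\end{equation}
The right-hand side lies in $[0,hD]$, where $D=H$ in the discounted domain and $D=B+1$ in the undiscounted domain. We say that a candidate has \textit{slack} $b$ if, for some $\pi$, all the sums on the left of \eqref{eq:sum} are at most $b$. This is a burstiness constraint in the sense of \citet{cruz1991}, imposed on Bellman residuals. Our upper bounds need only slack $hD$, whereas our lower bounds use candidates that satisfy \eqref{eq:reach} itself.

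\subsection{Regret in Reachable MDP}

\begin{defn}
(Reachable regret) $\Reg_h(T)$ is the supremum of $\Reg(T;\rho,V)$ over all candidates that are $h$-reachable for the first $T$ steps.
\end{defn}

This quantity is a function of the recorded trajectory alone, and it is nondecreasing in $h$. The next two propositions explain its form. The first shows that some use of windows is unavoidable. The second shows that little is lost by using them. All proofs appear in the appendix.

\begin{proposition}\label{prop:prefix}
(Initial windows do not suffice) Suppose that \eqref{eq:reach} is required only of windows that begin at the first visit to a pair. In either domain, for every $n\ge1$, there is an environment with three states in which every agent has regret at least $\gamma n/4$, at some time $T\le5n+1$, against a candidate that meets this requirement for all $h\ge0$.
\end{proposition}

\begin{proposition}\label{prop:stoch}
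(Stochastic environments) Fix a candidate $(\rho,V)$ and a policy $\pi$. Suppose that $u_t$ has nonpositive conditional mean, given the history and $a_t$, whenever $a_t=\pi(s_t)$. Then, for every agent, $h\ge1$, and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg(T;\rho,V)\le\Reg_h(T)+\frac{DT}{h}\ln\frac T\delta .
\]
\end{proposition}

Proposition \ref{prop:prefix} is close in spirit to the result of \citet{mannor2003} that the best response to the empirical model of a stochastic game need not be attainable. Proposition \ref{prop:stoch} applies in particular to the optimal value function of an MDP. It plays the role of the second condition of PAC-RMDP: as $h$ grows, the objective implies near-optimality. The required $h$ does not depend on $|S|$ or $|A|$.

\section{Discounted Domain}

We begin with the setting of PAC-MDP and PAC-RMDP. The agent follows one trajectory, has no reset, and may enter states from which it cannot return.

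\subsection{Algorithm}

Algorithm \ref{alg:disc} stores the target $y_t=r_t+\gamma\tilde V_t(s_{t+1})$ of every step. Each window gives an optimistic value for its pair, namely the mean target plus the bonus $b/|I|$. The algorithm keeps the smallest such value and acts greedily. It is deterministic, does not know $T$, and takes $O(t+|A|)$ arithmetic operations at step $t$.

\begin{algorithm}[t]
\caption{Discounted Window RMDP}\label{alg:disc}
\begin{algorithmic}
\REQUIRE $\gamma$ and $b\ge0$
\STATE Initialize: $Q_1(s,a)=H$ for all $(s,a)$. Write $\tilde V_t(s)=\max_aQ_t(s,a)$
\FOR{$t=1,2,\ldots$}
\STATE Action: choose the first $a_t$ that maximizes $Q_t(s_t,\cdot)$
\STATE Observation: store $y_t=r_t+\gamma\tilde V_t(s_{t+1})$
\STATE Estimate: let $q$ be the minimum of $\big(b+\sum_{i\in I}y_i\big)/|I|$ over the windows $I$ of $(s_t,a_t)$ that end at $t$
\STATE \hspace{15pt} set $Q_{t+1}(s_t,a_t)=\min\{Q_t(s_t,a_t),q\}$ and keep the other entries
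\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first bound the regret (Theorem \ref{thm:disc}) and the average loss (Corollary \ref{cor:loss}). We then give a lower bound (Theorem \ref{thm:disclow}) and relate the algorithm to earlier ones (Remark \ref{rem:q}).

\begin{theorem}\label{thm:disc}
(Discounted regret) In every environment and for every $T$, Algorithm \ref{alg:disc} satisfies
\[
\Reg(T;0,V)\le2b|S||A|(H\ln T+2)+3|S||A|H
\]
for all candidates with slack $b$. In particular, for $h\ge1$ and $b=hH$,
\[
\Reg_h(T)=O\big(h|S||A|H^2\ln T\big).
\]
\end{theorem}

\begin{corollary}\label{cor:loss}
(Anytime average loss) Let $h\ge1$ and $b=hH$. For every $T$ and every $h$-reachable $V$, the realized returns of Algorithm \ref{alg:disc} satisfy
\[
\frac1T\sum_{t=1}^T\Big[V(s_t)-\sum_{i=t}^T\gamma^{i-t}r_i\Big]=O\left(\frac{h|S||A|\ln T}{(1-\gamma)^3\,T}\right).
\]
\end{corollary}

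\begin{theorem}\label{thm:disclow}
(Discounted lower bound) Let $|S|\ge16$, $h\ge1$, and $H\ge2\log_2|S|$. There is an environment such that, for every sequence of actions and every $T\ge h|S||A|H^2$,
\[
\Reg_h(T)\ge\frac{h|S||A|H\min\{H,|S|\}}{1536\log_2|S|}.
\]
\end{theorem}

Because Theorem \ref{thm:disclow} holds for every sequence of actions, it also applies to randomized agents. It matches Theorem \ref{thm:disc} up to logarithmic factors when $H\le|S|$.

\begin{remark}\label{rem:q}
(Relation to BEB, BOLT, and Q-learning) A bonus of order $1/n$ after $n$ visits was introduced in BEB \citep{kolter2009}, and optimistic added samples were used in BOLT \citep{araya2012}. Decreasing optimistic action values appear in Delayed Q-learning \citep{strehl2006}. Our proof tolerates a relative error of $1/H$ per step, as does that of \citet{jin2018}. The minimum over windows is what removes the need for a transition law.
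\end{remark}

\subsubsection{Further Discussion}

\citet{kawaguchi2016} distinguished two costs of learning: explicit exploration, which decays as $h/n$, and refinement of the model, which decays as $1/\sqrt n$. His anytime error bound decays as $T^{-1/3}$ or $T^{-1/2}$, depending on $h$. Corollary \ref{cor:loss} has no refinement term, and decays as $(\ln T)/T$. Note that it concerns a different benchmark and bounds a signed average of realized losses, so it does not bound the number of bad steps.

The difficulty is that an environment can lower the value of a state slowly, so that the estimate always lags behind. However, as long as $\tilde V_t(s)$ is well above its final level, each visit to $s$ is credited with more than the benchmark demands. This surplus pays for the lag, except when the distance to the final level shrinks by a factor $\gamma$. That happens only about $H\ln T$ times per state before the distance is negligible.

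\subsection{Example}

Take an MDP whose outcome probabilities are multiples of $1/p$, with optimal value $V^*$ and optimal policy $\pi$. Suppose that each pair $(s,\pi(s))$ cycles through a fixed list of $p$ outcomes with the correct frequencies, and that all other pairs behave arbitrarily. The residuals of $V^*$ sum to zero over each cycle, so $V^*$ has slack $pH$. Algorithm \ref{alg:disc} with $b=pH$ therefore has regret $O(p|S||A|H^2\ln T)$ against $V^*$.

Now let an adversary overwrite up to $k+\alpha n$ of every $n$ consecutive outcomes of each pair. Each overwritten outcome raises one residual by at most $H$, so $\max\{V^*-\alpha H^2,0\}$ has slack $(p+k)H$. With $b=(p+k)H$, the regret against $V^*$ is at most
\[
\alpha HT+O\big((p+k)|S||A|H^2\ln T\big).
\]
The bursts of corruption may recur forever, and the linear term has no factor of $|S|$ or $|A|$.

\section{Undiscounted Domain}

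When $\gamma=1$, the benchmark is a single gain $\rho$, and the surplus used above disappears. Applying Algorithm \ref{alg:disc} with an artificial discount factor gives regret of order $\sqrt T$. To obtain a polylogarithmic bound, we replace the optimistic value function by a central one.

\subsection{Algorithm}

We first describe a procedure $\textsc{Test}(\rho)$, which either earns about $\rho$ per step or rejects $\rho$ as too large. It maintains a set $\Omega\subseteq[0,B+1]^S$ of value functions that have not been refuted, and an internal value function $x\in\mathbb R^S$. The \textit{cell} of $s$ and its \textit{mass} are
\[
C_s(x)=\{V:\ V(s)-x(s)>V(s')-x(s')\text{ for all }s'\ne s\},\qquad
\mu_s(x)=\vol(\Omega\cap C_s(x)).
\]
The cells are disjoint and cover $\mathbb R^S$ up to a null set. Let $x_t$ be the internal value function when step $t$ is taken, and let $z_t=\rho+x_t(s_t)-r_t-x_t(s_{t+1})$ be its residual. The purpose of the cells is the following implication, which holds whatever the next state is:
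\begin{equation}\label{eq:cell}
V\in C_{s_t}(x_t)\quad\Longrightarrow\quad z_t\le\rho+V(s_t)-r_t-V(s_{t+1}).
\end{equation}
Thus, large residuals at $s$ refute the value functions that stay in the cell of $s$.

For $0<\ell\le\vol(\Omega)/|S|$, let $x^\ell$ be the coordinatewise greatest vector $x'\le x$ for which all masses are at least $\ell$. Let $R(\ell)=\{s:x^\ell(s)<x(s)\}$. Lemma \ref{lem:fill} in the appendix shows that $x^\ell$ exists, and that there is an $x$ for which all masses are equal. Put $\kappa=\lceil\log_2|S|\rceil$. The procedure starts with $\Omega=[0,B+1]^S$ and follows four rules. Choices left open are made in any fixed way.

\begin{enumerate}[label={\arabic*)}]
\item \textit{Epochs.} To begin an epoch, set $m=\vol(\Omega)/(4|S|)$, choose $x$ with equal masses, and start a new trial at every state.
\item \textit{Trials.} A trial at $s$ starts by choosing a \textit{witness set} $W_s\subseteq\Omega\cap C_s(x)$ of volume $m$. At visits to $s$, it plays action $1$ until the sum of $z_t$ over these plays exceeds $b+1$. It then does the same with action $2$, starting a new sum, and so on. The trial is \textit{completed} when the sum for the last action exceeds $b+1$.
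\item \textit{Deletion.} When the trial at $s$ is completed, remove $W_s$ from $\Omega$. If $\vol(\Omega)<T^{-|S|}$, \textit{reject} and stop. Otherwise, if $\vol(\Omega)<2|S|m$, begin a new epoch. Otherwise, rebalance if some mass is below $m$, and then start a new trial at $s$.
\item \textit{Rebalancing.} Let $\ell_j=(1+j/\kappa)m$. Choose $j\in\{1,\ldots,\kappa\}$ with $|R(\ell_j)|\le2|R(\ell_{j-1})|$, and replace $x$ by $x^{\ell_j}$. Intersect the witness set of each running trial with the new cell of its state. If its volume falls below $m/2$, \textit{abort} that trial and start a new one there.
\end{enumerate}

Restarting all trials after each deletion would be simpler, but our analysis would then lose a further factor of $|S|$. Rule 4 limits the number of aborted trials to $O(\kappa^2)$ per completed trial, on average.

Algorithm \ref{alg:undisc} searches for the gain by calling \textsc{Test}. It uses the constant
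\[
C=150\,\kappa^2|S|^2|A|\,(b+B+3)\log_2\big((B+1)T\big).
\]

\begin{algorithm}[t]
\caption{Undiscounted Window RMDP}\label{alg:undisc}
\begin{algorithmic}
\REQUIRE $B$, $T$, and $b\ge0$
\STATE Initialize: $U=1$ and $k=0$
\WHILE{fewer than $T$ steps have been taken}
\STATE Action: run a new copy of $\textsc{Test}(U-C2^{-k})$ until it rejects, it has taken $2^k$ steps, or time runs out
\STATE Estimate: if it rejected, set $U\leftarrow U-C2^{-k}$ and then $k\leftarrow k-1$; otherwise set $k\leftarrow k+1$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We assume that the volumes and the vectors $x$ in \textsc{Test} are computed exactly. We make no claim that this can be done in polynomial time.

\begin{theorem}\label{thm:undisc}
(Undiscounted regret) Let $h\ge1$ and $b=h(B+1)$. In every environment, against all candidates with slack $b$,
\begin{enumerate}[label={\arabic*)}]
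\item Algorithm \ref{alg:undisc} has regret at most $C(8+33\ln T)=O\big(hB|S|^2|A|\ln^2|S|\,\ln^2(BT)\big)$, \textit{and}
\item if $T>h|S||A|$, Algorithm \ref{alg:disc} run with effective horizon $H=\sqrt{T/(h|S||A|)}$ has regret $O\big(B\sqrt{h|S||A|T}\,\ln T\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:undisclow}
(Undiscounted lower bound) Let $|S|\ge16$, $h\ge1$, and $T\ge\log_2|S|$. There is an environment such that, for every sequence of actions,
\[
\Reg_h(T)\ge\frac{1}{384\log_2|S|}\min\Big\{T,\ B\sqrt{h|S||A|T},\ hB|S|^2|A|\Big\}.
\]
\end{theorem}

The regret never exceeds $T$. Hence Theorems \ref{thm:undisc} and \ref{thm:undisclow} determine the minimax regret in all five parameters, up to logarithmic factors. The simple algorithm is optimal for lifetimes up to about $h|S|^3|A|$. Beyond that point, the cost of exploration grows only polylogarithmically.

\begin{remark}
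(Relation to fixed points and list labeling) The cells $C_s(x)$ are one-sided versions of the pyramids that \citet{chen2024} cut from a balanced point to find fixed points of contractions with few queries. In their problem, a query evaluates the whole map. Here, the environment decides which state is tested, and it can leave many tests almost finished. Rule 4 handles this by adapting the graded density thresholds of list labeling \citep{itai1981} to cells.
\end{remark}

\begin{remark}
(Relation to stochastic regret bounds) Under the assumption of Proposition \ref{prop:stoch}, optimizing $h$ in Theorems \ref{thm:disc} and \ref{thm:undisc} gives regret $\tilde O(\sqrt{H^3|S||A|T})$ and $\tilde O(B|S|\sqrt{|A|T})$, respectively. Square-root rates under assumptions on conditional means are already known for episodic problems \citep{appel2025,liu2026b}. Our contribution is the bound for individual sequences, from which such rates follow by a single concentration inequality that does not involve the algorithm.
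\end{remark}

\subsection{Example}

The parameter $h$ cannot be removed from the input. Consider an environment that stays in one state, where action $1$ always pays $1/2$ and all other actions pay $0$. The gain $1/2$ is $1$-reachable. If a run has $\Reg_1(T)\le L$, it therefore uses action $2$ at most $2L$ times. But then the gain $3/4$ is $h$-reachable for every $h\ge6L$, and the same run has $\Reg_h(T)\ge T/4$. Thus, the choice between little exploration and a strong guarantee, which motivated PAC-RMDP, has to be made in advance.

\section{Conclusion}

We have shown that reachability gives an exploration objective that can be met on every sequence of observations, at a total cost linear in $h$ and polylogarithmic in the lifetime. Without discounting, our bounds match up to logarithmic factors. With discounting, they match when $2\log_2|S|\le H\le|S|$, and the optimal algorithm is elementary.

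Two questions remain. We do not know whether the bound of Algorithm \ref{alg:undisc} can be attained in polynomial time. We also do not know whether one factor $H$ in Theorem \ref{thm:disc} can be replaced by $\min\{H,|S|\}$, as Theorem \ref{thm:disclow} would allow.

\clearpage
\begin{center}{\LARGE\bf Appendix A}\end{center}

\section{A1. Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition \ref{prop:prefix}]
The states are $p$, $q_1$, and $q_2$, and the agent starts at $p$. From $p$, odd actions lead to $q_1$ and even actions lead to $q_2$. From $q_1$ and $q_2$, all actions lead to $p$. All rewards are $1/2$. This continues until one of $q_1,q_2$, which we call $q$, is entered for the $(n+1)$-th time. The environment then keeps the agent at $q$ for $n$ steps with reward $\gamma/4$. The total time is $T\le4n+1+n$.

Let $(\rho,c)=(0,H/2)$ if $\gamma<1$, and $(\rho,c)=(1/2,1/2)$ if $\gamma=1$. In both cases, $\rho+(1-\gamma)c=1/2$. Set $V(q)=c-1/4$, and $V=c$ at the other two states. Let $\pi(p)$ be an action that does not lead to $q$. At the two states other than $q$, the residuals under $\pi$ are zero. At $q$, the residual is $-1/4$ on each of the first $n$ visits and $1/4$ on each of the last $n$. Some action is used no more often in the last $n$ visits than in the first $n$; let it be $\pi(q)$. Every initial window then has a nonpositive sum, so it satisfies \eqref{eq:sum} for all $h$. Only visits to $q$ contribute to the regret, which equals $-n(1-\gamma)/4+n/4=\gamma n/4$.
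\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stoch}]
Let $\epsilon=D\ln(T/\delta)/h$ and $M=1+\gamma\max_sV(s)\le D$. Define
\[
X_t=M-r_t-\gamma V(s_{t+1})\in[0,D],\qquad \nu_s=M-\rho-V(s)\ge0 .
\]
At a visit to $(s,\pi(s))$, we have $u_t=X_t-\nu_s$, so the conditional mean of $X_t$ is at most $\nu_s$. Let $\theta=\epsilon/(D(\nu_s+\epsilon))$. Since $\theta D\le1$, we have $e^{\theta X_t}\le1+\theta X_t(1+\theta D)$. Since $\theta D\nu_s\le\epsilon$, the conditional mean of $e^{\theta(X_t-\nu_s-\epsilon)}$ is at most one.

Fix a starting time $t_0$ and let $s=s_{t_0}$. The product of these exponentials over the visits to $(s,\pi(s))$ from time $t_0$ onward is a nonnegative supermartingale. By Ville's inequality, the probability that it ever exceeds $e^{\theta h(\nu_s+\epsilon)}=T/\delta$ is at most $\delta/T$. By a union bound over $t_0$, with probability at least $1-\delta$,
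\[
\sum_{t\in I}(u_t-\epsilon)\le h(\nu_s+\epsilon)
\]
for all $s$ and all windows $I$ of $(s,\pi(s))$.

If $\gamma=1$, this is \eqref{eq:sum} for $(\rho-\epsilon,V)$, which proves the claim when $\rho\ge\epsilon$. When $\rho<\epsilon$, use the candidate $(0,0)$, which is always reachable. If $\gamma<1$, the inequality is \eqref{eq:sum} for the function $V-\epsilon H$. Its positive part also satisfies \eqref{eq:reach}, because the right-hand side of \eqref{eq:reach} is monotone in $V$ and is nonnegative for $V\ge0$. In each case, the regret against the new candidate is smaller by at most $\epsilon T$.
\end{proof}

\section{A2. Proofs of Theoretical Results for Algorithm 1}

The entries of $Q_t$ are nonincreasing in $t$ and lie in $[0,H]$. The same is true of $\tilde V_t$. Fix $V\in[0,H]^S$ that has slack $b$ for the first $T$ steps, with policy $\pi$.

\begin{lemma}\label{lem:opt}
(Optimism) For all $s$ and all $t\le T+1$, we have $\tilde V_t(s)\ge Q_t(s,\pi(s))\ge V(s)$.
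\end{lemma}

\begin{proof}
This holds for $t=1$. If it holds up to time $t$, then $y_i\ge r_i+\gamma V(s_{i+1})$ for all $i\le t$. Hence every window $I$ of $(s,\pi(s))$ that ends at $t$ satisfies
\[
b+\sum_{i\in I}y_i\ge b+|I|V(s)-\sum_{i\in I}u_i\ge|I|V(s),
\]
and the update preserves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Let $e_t=\tilde V_t(s_t)-V(s_t)$, which lies in $[0,H]$ by Lemma \ref{lem:opt}. Let $L=\lceil H\ln T\rceil$, so that $\gamma^L\le1/T$. Give step $t$ the level $l\in\{0,\ldots,L-1\}$ if $\gamma^{l+1}H<e_t\le\gamma^lH$, and the level $L$ if $e_t\le\gamma^LH$. A \textit{block} is a nonempty set consisting of all steps with a given state, action, and level. There are at most $|S||A|(L+1)$ blocks. Since $\tilde V_t(s)$ is nonincreasing, each block is a window.

Consider a block $I$ of $(s,a)$ with last step $\tau$. For $t\in I$, either $e_\tau\ge\gamma e_t$ or $e_t\le H/T$. Therefore,
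\[
\tilde V_t(s)-\tilde V_\tau(s)=e_t-e_\tau\le(1-\gamma)e_t+H/T .
\]
The action at time $\tau$ is greedy, so $\tilde V_\tau(s)=Q_\tau(s,a)$. If $I\setminus\{\tau\}$ is nonempty, it is a window that was used in an update before time $\tau$. The window $\{\tau\}$ is used in the update at time $\tau$. These two facts give
\[
\sum_{t\in I\setminus\{\tau\}}\big(\tilde V_\tau(s)-y_t\big)\le b,\qquad
\tilde V_\tau(s)-y_\tau\le b+Q_\tau(s,a)-Q_{\tau+1}(s,a).
\]
We add these inequalities over all blocks. Each entry of $Q$ decreases by at most $H$ in total, so
\begin{equation}\label{eq:upper}
\sum_{t=1}^T\big(\tilde V_t(s_t)-y_t\big)\le(1-\gamma)\sum_{t=1}^Te_t+H+2b|S||A|(L+1)+|S||A|H .
\end{equation}

Each entry of $\tilde V$ also decreases by at most $H$, and $\tilde V_{T+1}(s_{T+1})\le H=\tilde V_1(s_1)$. Hence
\[
\sum_{t=1}^T\tilde V_t(s_{t+1})\le\sum_{t=1}^T\tilde V_{t+1}(s_{t+1})+|S|H\le\sum_{t=1}^T\tilde V_t(s_t)+|S|H .
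\]
By the definition of $y_t$, the left-hand side of \eqref{eq:upper} is thus at least
\[
(1-\gamma)\sum_t\tilde V_t(s_t)-\sum_tr_t-|S|H=\Reg(T;0,V)+(1-\gamma)\sum_te_t-|S|H .
\]
The sums of $e_t$ cancel. The claim follows from $L+1\le H\ln T+2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loss}]
Exchanging the order of summation gives
\[
\sum_{t=1}^T\sum_{i=t}^T\gamma^{i-t}r_i=H\sum_{i=1}^T(1-\gamma^i)r_i\ge H\sum_{i=1}^Tr_i-H^2.
\]
The total loss is therefore at most $H\Reg_h(T)+H^2$, and Theorem \ref{thm:disc} applies.
\end{proof}

\section{A3. Proofs of Theoretical Results for Algorithm 2}

We first establish the properties of the cells. We then count the trials, analyze one call of \textsc{Test}, and add up the calls. The convex minimization in the first lemma is the standard construction of cells with prescribed masses \citep{aurenhammer1998}.

\begin{lemma}\label{lem:fill}
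(Cells) Let $\Omega\subseteq[0,B+1]^S$ have positive volume. There is a vector for which all masses are equal. For every $x$ and every $0<\ell\le\vol(\Omega)/|S|$, the vector $x^\ell$ exists, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $s\in R(\ell)$, then $\mu_s(x^\ell)=\ell$. If $s\notin R(\ell)$, then $\ell\le\mu_s(x^\ell)\le\mu_s(x)$.
\item $\sum_{s\in R(\ell)}\mu_s(x)\le\ell|R(\ell)|$.
\item The points of $\Omega$ that leave their cell when $x$ is replaced by $x^\ell$ have volume at most $\ell|R(\ell)|$.
\item If $0<\ell'\le\ell$, then $R(\ell')\subseteq R(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cell boundaries are null sets, so the masses are continuous in $x$ and sum to $\vol(\Omega)$. Define
\[
F(x)=\int_\Omega\max_s\,[V(s)-x(s)]\,dV+\frac{\vol(\Omega)}{|S|}\sum_sx(s).
\]
By dominated convergence, $\partial F/\partial x(s)=\vol(\Omega)/|S|-\mu_s(x)$. Adding a constant to all coordinates of $x$ changes neither $F$ nor the cells. If $\min_sx(s)=0$, the integrand is nonnegative, so $F(x)\ge\vol(\Omega)\max_sx(s)/|S|$. Hence $F$ attains its minimum, and at a minimizer all masses are equal.

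Let $\mathcal X$ be the set of vectors $x'\le x$ whose masses are all at least $\ell$. It is closed and bounded above, and it contains a translate of the minimizer. It is also closed under coordinatewise maxima. Indeed, if $x''=\max\{x^{(1)},x^{(2)}\}$ and $x''(s)=x^{(i)}(s)$, then $C_s(x'')\supseteq C_s(x^{(i)})$. The coordinatewise supremum of $\mathcal X$ is thus a limit of elements of $\mathcal X$, and it is the greatest element $x^\ell$.

Suppose that $s\in R(\ell)$ and $\mu_s(x^\ell)>\ell$. Raising $x^\ell(s)$ slightly keeps this mass above $\ell$ and enlarges the other cells, which contradicts maximality. If $s\notin R(\ell)$, then $x^\ell(s)=x(s)$ and $x^\ell\le x$, so
\begin{equation}\label{eq:shrink}
C_s(x^\ell)\subseteq C_s(x).
\end{equation}
This proves (a). Part (b) follows from (a), since the total mass is unchanged. By \eqref{eq:shrink}, almost every point that leaves its cell enters the new cell of a state in $R(\ell)$, which gives (c). Finally, lowering $\ell$ enlarges $\mathcal X$, so $x^{\ell'}\ge x^\ell$. This gives (d).
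\end{proof}

\begin{lemma}\label{lem:count}
(Number of trials) Rule 4 can always be carried out. An epoch contains at most $69\kappa^2|S|$ trials and at most $4|S|$ rebalancings.
\end{lemma}

\begin{proof}
We measure volume in units of $m$, so that $\ell_j=1+j/\kappa$. At a rebalancing, $\vol(\Omega)\ge2|S|$, so all the vectors $x^{\ell_j}$ exist. Some mass is below $\ell_0$, so $R(\ell_0)$ is nonempty by Lemma \ref{lem:fill}(a). If no $j$ satisfied the condition in Rule 4, we would have $|R(\ell_\kappa)|>2^\kappa\ge|S|$, which is impossible.

Call a deletion \textit{ordinary} if it causes neither a rejection nor a new epoch. The ordinary deletions of an epoch remove a total volume of at most $2|S|$, and each removes at least $1/2$. Thus, there are at most $4|S|$ of them, and hence at most $4|S|$ rebalancings.

To count the aborted trials, define the potential
\[
\Psi=\sum_s\phi(\mu_s(x)),\qquad\phi(\mu)=\big(\max\{2-\mu,0\}\big)^2 .
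\]
It is nonnegative, and it is zero at the start of the epoch. As $\phi$ is $4$-Lipschitz on $[0,\infty)$, the ordinary deletions raise $\Psi$ by at most $8|S|$ in total.

Consider a rebalancing with $\ell=\ell_j\le2$, and let
\[
\psi(\mu)=\phi(\mu)-\phi(\ell)-\phi'(\ell)(\mu-\ell).
\]
This function is nonnegative, is nondecreasing on $[\ell,\infty)$, and equals $(\ell-\mu)^2$ on $[0,\ell]$. Since the total mass is conserved, $\Psi$ decreases by $\sum_s[\psi(\mu_s(x))-\psi(\mu_s(x^\ell))]$. By Lemma \ref{lem:fill}(a), the terms with $s\notin R(\ell)$ are nonnegative, and $\psi(\mu_s(x^\ell))=0$ for $s\in R(\ell)$. By Lemma \ref{lem:fill}(d), the decrease is therefore at least
\[
\sum_{s\in R(\ell_{j-1})}\big(\max\{\ell-\mu_s(x),0\}\big)^2\ \ge\ \frac{|R(\ell_{j-1})|}{\kappa^2}\ \ge\ \frac{|R(\ell_j)|}{2\kappa^2}.
\]
The first inequality is Jensen's inequality, since the mean of $\mu_s(x)$ over $R(\ell_{j-1})$ is at most $\ell-1/\kappa$ by Lemma \ref{lem:fill}(b). The second is the choice of $j$.

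It follows that the numbers $|R(\ell_j)|$, added over the rebalancings of the epoch, total at most $16\kappa^2|S|$. The witness sets lie in distinct cells. By Lemma \ref{lem:fill}(c), they lose a total volume of at most $32\kappa^2|S|$ in rebalancings. Each aborted trial has lost more than $1/2$, so at most $64\kappa^2|S|$ trials are aborted. Every other trial either ends in an ordinary deletion or is the last trial of the epoch at its state. The total is at most $64\kappa^2|S|+4|S|+|S|\le69\kappa^2|S|$.
\end{proof}

\begin{lemma}\label{lem:test}
(One call) Consider a call of $\textsc{Test}(\rho)$ with $\rho\le1$, made within the first $T$ steps.
\begin{enumerate}[label=(\alph*)]
\item The sum of $\rho-r_t$ over the steps of the call is at most $C$.
\item If some candidate $(\rho^*,V^*)$ with $\rho^*\ge\rho$ has slack $b$, the call does not reject.
\end{enumerate}
\end{lemma}

\begin{proof}
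(a) Whenever a step is taken, all masses are at least $m>0$. Taking any $V\in\Omega\cap C_s(x)$ shows that $x(s)-x(s')\le V(s)-V(s')\le B+1$ for all $s,s'$. Hence $z_t\le B+2$. In one trial, the sum of $z_t$ for one action is thus at most $b+B+3$, and the sum for all actions is at most $|A|(b+B+3)$.

We have $\rho-r_t=z_t+x_t(s_{t+1})-x_t(s_t)$. On a time interval in which $x$ is constant, the last two terms telescope to at most $B+1$. By Lemma \ref{lem:count}, an epoch consists of at most $4|S|+1\le5|S|$ such intervals. One epoch therefore contributes at most
\[
69\kappa^2|S||A|(b+B+3)+5|S|(B+1)\le74\kappa^2|S||A|(b+B+3).
\]
The volume starts at $(B+1)^{|S|}$, at least halves from one epoch to the next, and is at least $T^{-|S|}$ when an epoch begins. The number of epochs is thus at most $1+|S|\log_2((B+1)T)\le2|S|\log_2((B+1)T)$. Multiplying the two bounds proves (a).

(b) Let $\pi$ be the policy of the candidate. The cube $V^*+[0,1/T]^S$ lies in the initial set $\Omega$ and has volume $T^{-|S|}$. It suffices to show that no $V$ in this cube is deleted. Each residual of $(\rho,V)$ exceeds that of $(\rho^*,V^*)$ by at most $1/T$. Hence the residuals of $(\rho,V)$ sum to at most $b+1$ on every window of every pair $(s,\pi(s))$.

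Suppose that $V\in W_s$ when a trial at $s$ is completed. Then $V\in C_s(x_t)$ at every step of that trial. The plays of $\pi(s)$ in the trial form a window on which the sum of $z_t$ exceeds $b+1$. By \eqref{eq:cell}, so does the sum of the residuals of $(\rho,V)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undisc}]
Fix a candidate $(\rho^*,V^*)$ with slack $b$.

For the first part, let $g=U-\rho^*$, which starts in $[0,1]$ and never increases. By Lemma \ref{lem:test}(b), a call with index $k$ can reject only if
\begin{equation}\label{eq:reject}
g>C2^{-k}.
\end{equation}
Hence $g$ remains nonnegative, and a call with $k=0$ never rejects. Call a call \textit{full} if it takes $2^k$ steps without rejecting. An index $k\ge1$ is first reached after a full call of length $2^{k-1}$, so $2^k\le2T$ for every call. By Lemma \ref{lem:test}(a), a call of length $n\le2^k$ has regret at most
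\[
n(C2^{-k}-g)+C\le2C-ng .
\]

The index $k$ moves up by one after a full call and down by one after a rejection. Match each rejection at index $k$ with the most recent full call at index $k-1$. No full call is matched twice. Let $g$ denote the value at the start of the rejecting call; during the matched full call, the value was at least as large. The two calls together have regret at most $4C-2^{k-1}g$. This is nonpositive unless $g<8C2^{-k}$. In that case, the rejection multiplies $g$ by less than $7/8$. By \eqref{eq:reject}, every rejection has $g>C/(2T)\ge1/T$. Thus, at most $1+7.5\ln T$ matched pairs have positive regret, and each contributes at most $4C$.

The unmatched full calls have distinct indices $k$ with $2^k\le T$, so there are at most $1+1.5\ln T$ of them. At most one further call is cut short at time $T$. Each of these contributes at most $2C$. The total is at most
\[
4C(1+7.5\ln T)+2C(2+1.5\ln T)=C(8+33\ln T).
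\]

For the second part, let $\gamma'=1-1/H$ and $V'=V^*+\rho^*H-B\le H$. Then
\[
V'(s_t)-r_t-\gamma'V'(s_{t+1})=\rho^*+V^*(s_t)-r_t-V^*(s_{t+1})+\frac{V^*(s_{t+1})-B}{H},
\]
and the last term is nonpositive. Let $V''=\max\{V',0\}$. At a state where $V'\ge0$, the residuals of $V''$ are at most those of $V'$. At any other state, they are nonpositive. Hence $V''$ is a discounted candidate with slack $b$, and $V''(s)/H\ge\rho^*-B/H$ for all $s$. Theorem \ref{thm:disc} gives
\[
\sum_{t=1}^T(\rho^*-r_t)\le\frac{BT}{H}+2b|S||A|(H\ln T+2)+3|S||A|H .
\]
Substituting the values of $b$ and $H$ completes the proof.
\end{proof}

\section{A4. Proofs of the Lower Bounds}

Both lower bounds use one environment. It makes the agent examine all the leaves of a tree many times, while using up only a few states each time. The replacement of one path per stage is the path copying of persistent search trees \citep{sarnak1986}.

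Let $n$ be the power of two with $|S|/8<n\le|S|/4$, and let $d=1+\log_2n\le\log_2|S|$. Let $J_0=\lfloor|S|/(4d)\rfloor$. Since $|S|\ge16$, we have $J_0\ge1$, and hence $J_0\ge|S|/(8d)$. The parameters of the environment are integers $1\le J\le J_0$ and $N\ge1$, and a number $\Delta\in(0,1/6]$.

Take a complete binary tree with $n$ leaves, and let a different state occupy each of its $2n-1$ positions. The agent starts at the root. At an internal position, odd actions lead to the left child, even actions lead to the right child, and the reward is $1/2$. At a leaf, every action pays $1/2-\Delta$ and leads to the root. One such \textit{round} takes $d$ steps.

There are $J$ \textit{stages}, each consisting of $n|A|N$ rounds. After seeing the last action of a stage, the environment selects a pair of a leaf and an action that was used at most $N$ times in that stage. It \textit{retires} the $d$ states on the path from the root to that leaf, and puts unused states in their positions. The agent then moves to the new root or, after stage $J$, to an absorbing \textit{sink}. We also reserve one state that is never visited. In total, this uses at most $2n-1+Jd+2\le|S|$ states.

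Set $v(s)=-(j-1)\Delta$ if $s$ is retired at the end of stage $j$. Set $v(s)=-J\Delta$ for the remaining tree states and for the sink. At a retired internal state, let $\pi$ follow the selected path. At a retired leaf, let $\pi$ take the selected action. Elsewhere, $\pi$ is arbitrary. Write
\[
w_t=\tfrac12+v(s_t)-r_t-v(s_{t+1}).
\]

\begin{lemma}\label{lem:tree}
(Residuals in the tree) For every tree state $s$ and every window $I$ of $(s,\pi(s))$, we have $\sum_{t\in I}w_t\le3N\Delta$.
\end{lemma}

\begin{proof}
Let $s$ be an internal state retired at the end of stage $j$. The action $\pi(s)$ leads to a position whose occupant is also replaced at that time. Every state found there during stages $1,\ldots,j$ is thus retired no later than $s$, so $v(s_{t+1})\ge v(s)$ and $w_t\le0$. If an internal state is never retired, $v(s)$ is minimal, and again $w_t\le0$.

Let $s$ be a leaf with $v(s)=-(j-1)\Delta$, where $j=J+1$ if it is never retired. The root of stage $i$ is retired at the end of stage $i$. Hence a visit to $s$ in stage $i\le j$ has $w_t=(i-j+1)\Delta$, with an additional $\Delta$ if it is the last step of the stage. Positive terms can arise only at the last step of stage $j-1$ and during stage $j$, in which $\pi(s)$ is used at most $N$ times. They total at most $(N+2)\Delta\le3N\Delta$.
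\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disclow}]
Take $\Delta=1/6$, $N=\lfloor hH\rfloor$, and $J=\min\{J_0,\lfloor H/(2d)\rfloor\}\ge1$. Let $V=H/2+v\in[0,H/2]$ on the tree states and the sink, and $V=H$ elsewhere. Let the sink pay $(1-\gamma)V(\text{sink})$, so that its residuals and its contribution to the regret are zero.

At a tree state, $u_t=w_t+(1-\gamma)v(s_{t+1})\le w_t$. By Lemma \ref{lem:tree}, the sum over a window of $(s,\pi(s))$ is at most $hH/2$. The right-hand side of \eqref{eq:sum} equals $h(H-V(s))\ge hH/2$. Hence $V$ is $h$-reachable.

Each round contributes at least $\Delta-dJ\Delta/H\ge1/12$ to the regret. The stages take $Jn|A|Nd\le h|S||A|H^2\le T$ steps, so the regret is at least $Jn|A|N/12$. The claim follows from $J\ge\min\{H,|S|\}/(8d)$, $n\ge|S|/8$, and $N\ge hH/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:undisclow}]
Let $\xi=\sqrt{T/(h|S||A|)}$, and take
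\[
J=\min\{J_0,\lceil\xi\rceil\},\qquad\Delta=\tfrac16\min\{1,B/J\},\qquad N=h\max\{B,J\}.
\]
Then $N\Delta=hB/6$ and $J\Delta\le B/6$. Let the sink pay $1/2$. If the stages have not ended by time $T$, continue the actions arbitrarily in order to define $v$ and $\pi$. Every window of the first $T$ steps is also a window of the longer run.

Let $\rho=1/2$. Let $V=B/2+v\in[0,B/2]$ on the tree states and the sink, and $V=B$ elsewhere. Then $u_t=w_t$ at tree states and $u_t=0$ at the sink. By Lemma \ref{lem:tree}, the sums in \eqref{eq:sum} are at most $hB/2\le h(1+B-\rho-V(s))$. Hence $(\rho,V)$ is $h$-reachable.

The regret is $\Delta$ for each completed round, so it equals $\min\{\Delta\lfloor T/d\rfloor,\ Jn|A|hB/6\}$. Since $T\ge d$, $B\ge1$, and $J\le2\max\{1,\xi\}$,
\[
\Delta\lfloor T/d\rfloor\ge\frac{T}{24d}\min\{1,B/\xi\}=\frac{1}{24d}\min\Big\{T,\ B\sqrt{h|S||A|T}\Big\}.
\]
Since $n\ge|S|/8$ and $J\ge\min\{|S|,\xi\}/(8d)$,
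\[
\frac{Jn|A|hB}{6}\ge\frac{1}{384d}\min\Big\{hB|S|^2|A|,\ B\sqrt{h|S||A|T}\Big\}.
\]
Combining the two bounds with $d\le\log_2|S|$ gives the statement.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Appel and Kosoy(2025)]{appel2025}
Appel, A., and Kosoy, V. 2025. Regret bounds for robust online decision making. arXiv:2504.06820.

\bibitem[Araya et al.(2012)]{araya2012}
Araya, M.; Buffet, O.; and Thomas, V. 2012. Near-optimal BRL using optimistic local transitions. In \textit{ICML}.

\bibitem[Auer et al.(2002)]{auer2002}
Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. \textit{SIAM Journal on Computing} 32(1).

\bibitem[Aurenhammer et al.(1998)]{aurenhammer1998}
Aurenhammer, F.; Hoffmann, F.; and Aronov, B. 1998. Minkowski-type theorems and least-squares clustering. \textit{Algorithmica} 20(1).

\bibitem[Chen et al.(2024)]{chen2024}
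Chen, X.; Li, Y.; and Yannakakis, M. 2024. Computing a fixed point of contraction maps in polynomial queries. In \textit{STOC}.

\bibitem[Cruz(1991)]{cruz1991}
Cruz, R. L. 1991. A calculus for network delay, Part I: Network elements in isolation. \textit{IEEE Transactions on Information Theory} 37(1).

\bibitem[Dong et al.(2022)]{dong2022}
Dong, S.; Van Roy, B.; and Zhou, Z. 2022. Simple agent, complex environment: Efficient reinforcement learning with agent states. \textit{Journal of Machine Learning Research} 23. arXiv:2102.05261.

\bibitem[Even-Dar et al.(2009)]{evendar2009}
Even-Dar, E.; Kakade, S. M.; and Mansour, Y. 2009. Online Markov decision processes. \textit{Mathematics of Operations Research} 34(3).

\bibitem[Itai et al.(1981)]{itai1981}
Itai, A.; Konheim, A. G.; and Rodeh, M. 1981. A sparse table implementation of priority queues. In \textit{ICALP}.

\bibitem[Jaksch et al.(2010)]{jaksch2010}
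Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. \textit{Journal of Machine Learning Research} 11.

\bibitem[Jin et al.(2018)]{jin2018}
Jin, C.; Allen-Zhu, Z.; Bubeck, S.; and Jordan, M. I. 2018. Is Q-learning provably efficient? In \textit{NeurIPS}.

\bibitem[Kawaguchi(2016)]{kawaguchi2016}
Kawaguchi, K. 2016. Bounded optimal exploration in MDP. In \textit{AAAI}. arXiv:1604.01350.

\bibitem[Kearns and Singh(2002)]{kearns2002}
Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. \textit{Machine Learning} 49.

\bibitem[Kolter and Ng(2009)]{kolter2009}
Kolter, J. Z., and Ng, A. Y. 2009. Near-Bayesian exploration in polynomial time. In \textit{ICML}.

\bibitem[Liu et al.(2026a)]{liu2026a}
Liu, J.; Luo, H.; Zhang, Z.; and Ratliff, L. J. 2026a. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.

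\bibitem[Liu et al.(2026b)]{liu2026b}
Liu, J.; Luo, H.; Ratliff, L. J.; and Zhang, Z. 2026b. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.

\bibitem[Liu and Su(2020)]{liusu2020}
Liu, S., and Su, H. 2020. Regret bounds for discounted MDPs. arXiv:2002.05138.

\bibitem[Lykouris et al.(2021)]{lykouris2021}
Lykouris, T.; Simchowitz, M.; Slivkins, A.; and Sun, W. 2021. Corruption-robust exploration in episodic reinforcement learning. In \textit{COLT}.

\bibitem[Mannor and Shimkin(2003)]{mannor2003}
Mannor, S., and Shimkin, N. 2003. The empirical Bayes envelope and regret minimization in competitive Markov decision processes. \textit{Mathematics of Operations Research} 28(2).

\bibitem[Sarnak and Tarjan(1986)]{sarnak1986}
Sarnak, N., and Tarjan, R. E. 1986. Planar point location using persistent search trees. \textit{Communications of the ACM} 29(7).

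\bibitem[Strehl et al.(2006)]{strehl2006}
Strehl, A. L.; Li, L.; Wiewiora, E.; Langford, J.; and Littman, M. L. 2006. PAC model-free reinforcement learning. In \textit{ICML}.

\bibitem[Tian et al.(2021)]{tian2021}
Tian, Y.; Wang, Y.; Yu, T.; and Sra, S. 2021. Online learning in unknown Markov games. In \textit{ICML}.

\bibitem[Wei et al.(2022)]{wei2022}
Wei, C.-Y.; Dann, C.; and Zimmert, J. 2022. A model selection approach for corruption robust reinforcement learning. In \textit{ALT}.

\end{thebibliography}
\end{document}
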